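# The Asymptotically Optimal Number of Measurements for Compressive Sensing of Very Sparse Spectra, With and Without Sampling Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, to first order, how many non-adaptive random linear measurements are needed to sense a fixed spectrum with $k$ significant blocks out of $R$, with success probability tending to one. The regime is $k\to\infty$ and $L=\ln(R/k)\to\infty$.

First, let the number $M$ of measurements be fixed in advance, with $2kL/M\to\kappa\in(0,\infty)$ and block length $o(L)$. Over all random matrices and all decoders, the best factor in the squared $\ell_2/\ell_2$ guarantee is $(e^\kappa-1)/\kappa$. Under a power constraint, the best amplification of Gaussian noise is this number minus one. Both are attained in polynomial time by block orthogonal matching pursuit (BOMP) with a deletion step.

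Second, a sampling-controlled scheme is given that knows neither the sparsity, the block energies nor the noise level. Suppose that $\ln^2R\le k\le R^{1-c}$ and that every occupied block has signal-to-noise ratio (SNR) at least $c/k$. The scheme stops by itself and finds the occupied blocks with $o(k)$ errors. Under a regularity condition on the weakest blocks, it uses at most $o(kL)$ more measurements than any non-adaptive design that knows all these parameters.

## I. Introduction

A cognitive radio must find the occupied parts of a wide band quickly and from few samples. Compressive spectrum sensing does this with random linear measurements, and BOMP [2] is a common decoder because occupied frequencies come in blocks.

Lu, Xu, Wang and Tian [1] proposed to control the number of measurements so that it is just large enough. They derived a sufficient number for BOMP with a Gaussian matrix and then reduced it by a tuned factor. Their controller takes the signal, its sparsity and the SNR as inputs. This leaves two questions. What is the true minimum, over all matrices and decoders? Can a greedy receiver reach it without being told about the signal?

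### A. Related Works

For orthogonal matching pursuit with Gaussian matrices in dimension $N$, the sufficient number $4k\ln N$ of [3] was reduced to $2k\ln N$ in [4] and made signal-dependent in [5]. These results concern one matrix ensemble and one decoder.

For general matrices, the $\ell_2/\ell_2$ guarantee with factor $1+\varepsilon$ takes $\Theta(\varepsilon^{-1}k\ln(N/k))$ measurements [6], [7]. The optimal noise amplification is bounded from below, up to a constant, in [8]. Sharp constants are known for Gaussian matrices, both for the Lasso [9] and for all decoders when $M\gg k\ln N$ [10]. To the best of our knowledge, the sharp constant over all matrices was not known.

Information-theoretic limits of support recovery are studied in [11]–[13], with decoders based on exhaustive search. Efficient decoders reach such limits in more structured settings:

- Exponential power allocation does so for superposition codes and for users with controlled powers [14], [15].
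- Spatial coupling does so for linear sparsity with a known prior [16], [17], and for superposition codes with known amplitudes [18].

Sequential compressed sensing [19] gives stopping rules that certify an estimate, but does not show that the stopping time is minimal.

### B. Our Contributions

1. For $k,L\to\infty$, block length $o(L)$ and $M$ proportional to $kL$, a greedy scheme achieves the factor $(e^\kappa-1)/\kappa$ for every fixed spectrum, with no condition on its amplitudes (Theorem 1).
2. In the same regime, no random non-adaptive matrix and no decoder achieve a smaller factor with probability tending to one (Theorem 2). For block length one, this gives the leading constant in the bounds of [6], [7] for every fixed approximation factor.
3. One sequence of measurements and one blind stopping rule meet a signal-dependent limit, for $\ln^2R\le k\le R^{1-c}$ and block SNRs at least $c/k$ (Theorem 3 and Corollary 2). The limit is optimal when the weakest block energy is not an outlier (Theorem 4).

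Several ingredients are borrowed. The deletion step is from forward–backward selection [20]. Unequal column gains are inspired by [14], [15] and by the broadcast approach to an unknown SNR [21]. The converse extends the channel argument of [7] using the methods of Bergmans [22] and of Liu, van Handel and Verdú [23]. The controlled scheme uses spatial coupling, and Lemma 2 is a form of the shift argument of [24].

Section II gives the model and the decoder. Sections III and IV treat fixed and controlled sampling. Section V evaluates the limits, and Section VI concludes. The proofs are in the appendices.

## II. Preliminaries

### A. Notations

A spectrum $\mathbf x\in\mathbb R^N$ consists of $R$ blocks $\mathbf x[i]\in\mathbb R^d$, so $N=Rd$. The set of its nonzero blocks is $\Omega$. The energy outside its $k$ largest blocks is $T_k(\mathbf x)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Entropies are in nats, $L=\ln(R/k)$, and limits are taken as $R\to\infty$. Running time counts arithmetic operations.

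### B. System Model

The receiver observes
$$\mathbf y=\mathbf D\mathbf x+\sigma\mathbf n,\qquad \mathbf n\sim\mathcal N(0,\mathbf I_M).\tag{1}$$
A *scheme* consists of random rows, independent of $\mathbf x$ and $\mathbf n$, and a possibly randomized decoder that sees $(\mathbf D,\mathbf y)$. Every row obeys the power constraint
$$\mathbb E\|\text{row}\|^2\le N.\tag{2}$$
Dividing (1) by $\sqrt M$ gives the normalization of [1]. We put $\mathrm{SNR}=\|\mathbf x\|^2/\sigma^2$.

A *sampling-controlled* scheme may also use the observations to decide when to stop. The rows themselves never depend on the observations. As in [1], probabilities refer to a fixed signal and a random matrix.

**Definition 1.** A *layered matrix* has $G$ groups of $m$ rows, so $M=Gm$. The blocks are partitioned into at most $G$ cells. Block $i$ has a gain $p_i>0$ and is seen by a nonempty set $\mathcal G_i$ of groups, which depends only on its cell. With $\mathbf z[i]=\sqrt{p_i}\,\mathbf x[i]$ and $W_g=\{i:g\in\mathcal G_i\}$, group $g$ observes
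$$\mathbf y_g=\sum_{i\in W_g}\mathbf A_g[i]\mathbf z[i]+\sigma\mathbf n_g,$$
where the $m\times d$ matrices $\mathbf A_g[i]$ have independent $\mathcal N(0,1)$ entries.

For a set $S$ of blocks, fit $\mathbf y_g$ by least squares on the blocks in $S\cap W_g$. Denote the coefficients by $\hat{\mathbf z}_g[i]$ and the residual by $\mathbf r_g$, and put $\hat v_g=\|\mathbf r_g\|^2/m$. Define the scores
$$\alpha_i=\sum_{g\in\mathcal G_i}\frac{\|\mathbf A_g[i]^T\mathbf r_g\|^2}{\|\mathbf r_g\|^2}\quad(i\notin S),\qquad \beta_i=\sum_{g\in\mathcal G_i}\frac{m\|\hat{\mathbf z}_g[i]\|^2}{\hat v_g}\quad(i\in S).$$
For $M\le R/3$, the parameters of the decoder are
$$\Lambda=\ln\frac RM,\quad \eta=\max\Big\{\frac d\Lambda,\frac\Lambda M\Big\}^{1/20},\quad f=\Big\lceil\frac{\eta^4M}{\Lambda}\Big\rceil,\quad K=\Big\lceil\frac{M}{\eta^4\Lambda}\Big\rceil.\tag{3}$$

> **Algorithm 1: Pruned BOMP**
>
> Start from $S=\emptyset$. Repeatedly apply the first applicable rule, refitting after each change.
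>
> 1. If the residual is zero, halt.
> 2. If some $i\in S$ has $\beta_i<(2+2\eta)\Lambda$, delete one such $i$.
> 3. If $|S|<K$ and $\max_{i\notin S}\alpha_i\ge(2+4\eta)\Lambda$, insert a maximizer.
> 4. Halt.
>
> Return $S$ and $\hat{\mathbf x}$. For $i\in S$, $\hat{\mathbf x}[i]=\hat{\mathbf z}_g[i]/\sqrt{p_i}$ with $g=\min\mathcal G_i$. The other blocks of $\hat{\mathbf x}$ are zero.

### C. Useful Facts and Lemmas

The following published results are used.

**F1** [25], [26]. Each of the following events has probability at most $e^{-t}$:

- $\chi^2_D>D+2\sqrt{Dt}+2t$;
- $\chi_D^2<D-2\sqrt{Dt}$;
- $\|\mathbf A\|>\sqrt m+\sqrt D+\sqrt{2t}$, for an $m\times D$ standard Gaussian matrix $\mathbf A$.

**F2** (Hotelling's distribution [27]). For such an $\mathbf A$ with $D\le m$ and an independent standard Gaussian $\mathbf n$, $\|\mathbf A^+\mathbf n\|^2$ is distributed as a ratio $\chi^2_D/\chi^2_{m-D+1}$ of independent variables.

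**F3** (Reverse hypercontractivity [28]). For independent standard Gaussian vectors $\mathbf n,\mathbf n'$, a Borel set $B$ and $0<\vartheta<1$,
$$\mathbb E_{\mathbf n}\ln \mathrm P_{\mathbf n'}\big(\sqrt{1-\vartheta}\,\mathbf n+\sqrt\vartheta\,\mathbf n'\in B\big)\ge\vartheta^{-1}\ln \mathrm P(\mathbf n\in B).$$

**F4** (Conditional entropy power inequality [22]). For $\mathbf Y\in\mathbb R^M$ with finite conditional differential entropy, put $\mathsf N(\mathbf Y|V)=e^{2h(\mathbf Y|V)/M}/(2\pi e)$. If $\mathbf n$ is standard Gaussian and independent of $(\mathbf Y,V)$, then $\mathsf N(\mathbf Y+\sqrt t\,\mathbf n|V)\ge\mathsf N(\mathbf Y|V)+t$.

For a set $S$, define the interference level of group $g$ and the effective SNR of block $i$ by
$$v_g=\sigma^2+\sum_{i\in W_g\setminus S}\|\mathbf z[i]\|^2,\qquad \gamma_i=\|\mathbf z[i]\|^2\sum_{g\in\mathcal G_i}\frac m{v_g}.$$
The next lemma describes the sets at which the decoder can halt.

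**Lemma 1.** There is an absolute constant $\eta_0>0$ with the following property. Suppose that $M\le R/3$, $\eta\le\eta_0$, $G\le1/\eta$, and either $\sigma>0$ or $G=1$. Fix $\mathbf x$, the gains and the cells. With probability at least $1-6Ge^{-\eta^6M}$, Algorithm 1 either halts with zero residual and $\hat{\mathbf x}=\mathbf x$, which requires $\sigma=0$, or halts at a set $S$ such that:

(a) For all $g$, $|\hat v_g/v_g-1|\le\eta$ and $\sum_{i\in S\cap W_g}\|\hat{\mathbf z}_g[i]-\mathbf z[i]\|^2\le\eta^2v_g$.

(b) At most $9f$ blocks of $S$ have $\gamma_i\le\Lambda/2$.

(c) If $|S|<K$, the set $\mathcal E=\{i\notin S:\gamma_i\ge(2+6\eta)\Lambda\}$ satisfies $\sum_{i\in\mathcal E\cap W_g}\|\mathbf z[i]\|^2\le54\eta^2Gv_g$ for all $g$.

On the same event, the number of steps is polynomial in $N$ if $G=1$. It is polynomial in $N$ and $\ln(2+\|\mathbf z\|^2/\sigma^2)$ if $\sigma>0$.

*Proof:* See Appendix A.

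## III. Necessary and Sufficient Number of Measurements

Throughout this section,
$$k\to\infty,\qquad R/k\to\infty,\qquad 2kL/M\to\kappa\in(0,\infty).\tag{4}$$
Define
$$\psi=\psi(\kappa)=\int_0^1(e^{\kappa\theta}-1)\,d\theta=\frac{e^\kappa-1}{\kappa}-1.$$

### A. Achievability

Take a layered matrix with $G=1$. Draw $\theta_1,\dots,\theta_R$ independently and uniformly from $[\eta,1]$, and set
$$p_i=p(\theta_i),\qquad p(\theta)=\frac{e^{\kappa\theta}-1}{\psi_\eta},\qquad \psi_\eta=\mathbb E(e^{\kappa\theta_1}-1).\tag{5}$$
Since $\mathbb Ep_i=1$, constraint (2) holds.

**Theorem 1.** Assume (4) and $d=o(L)$, and use the gains (5). There is a sequence $\varepsilon_R\to0$ such that, for every $\mathbf x\in\mathbb R^N$ and $\sigma\ge0$, the following holds with probability at least $1-\varepsilon_R$. Algorithm 1 halts in time polynomial in $N$, and
$$\|\hat{\mathbf x}-\mathbf x\|^2\le(1+\varepsilon_R)\big[\psi\,\sigma^2+(1+\psi)\,T_k(\mathbf x)\big].$$

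*Proof:* See Appendix B.

### B. Converse

**Theorem 2.** Assume (4), and let $d$ be arbitrary.

(a) Let $\sigma>0$. Suppose that a scheme obeying (2) satisfies $\mathrm P(\|\hat{\mathbf x}-\mathbf x\|^2>C_1\sigma^2)\to0$ uniformly over all $\mathbf x$ with at most $k$ nonzero blocks. Then $C_1\ge\psi(\kappa)$.

(b) Let $\sigma=0$. Suppose that a scheme, with or without (2), satisfies $\mathrm P(\|\hat{\mathbf x}-\mathbf x\|^2>C_2T_k(\mathbf x))\to0$ uniformly over all $\mathbf x$. Then $C_2\ge1+\psi(\kappa)$.

*Proof:* See Appendix C.

The function $\psi$ is continuous and increasing, and extra rows can be ignored. The two theorems therefore give the following result.

**Corollary 1.** Fix $C>1$, and let $\kappa_C>0$ solve $e^\kappa=1+C\kappa$. Let $k,R/k\to\infty$ and $d=o(L)$. The least number of non-adaptive measurements that gives $\|\hat{\mathbf x}-\mathbf x\|^2\le C\,T_k(\mathbf x)$ with probability $1-o(1)$, uniformly over fixed $\mathbf x$ and with $\sigma=0$, is
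$$(2+o(1))\,\frac{k\ln(R/k)}{\kappa_C}.$$
The answer is the same for polynomial-time decoders.

*Remark 1:* The signal strength is unknown, so the matrix must serve a continuum of SNRs at once. This makes the problem a broadcast problem. A weak spectrum may be missed almost entirely, while a strong one must be found almost entirely. The gains (5) balance these cases.

*Remark 2:* As $\kappa\to0$, $\psi(\kappa)\sigma^2\sim\sigma^2kL/M$. For $d=1$, this is half of the value $2\sigma^2kL/M$ that is minimax for i.i.d. Gaussian matrices when $M\gg k\ln N$ [10]. The improvement relies on the signal being independent of the gains.

## IV. Sampling-Controlled Pruned BOMP

Now let $\sigma>0$, and let $\mathbf x$ have exactly $k$ nonzero blocks, with energies $a_1\le\dots\le a_k$. Put $E_l=a_1+\dots+a_l$ and
$$M^*=\max_{1\le l\le k}\frac{2lL}{\ln(1+E_l/\sigma^2)}.\tag{6}$$
This has the multiple-access form familiar from [11], [12]. For equal energies, $M^*=2kL/\ln(1+\mathrm{SNR})$.

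### A. The Proposed Scheme

Put $w=\lceil\ln\ln R\rceil$ and $G=w^2+w$, and number the groups $0,\dots,G-1$. Assign each block independently to a uniform cell $s\in\{1,\dots,w^2\}$. A block in cell $s$ has gain $w$ and is seen by groups $s,\dots,s+w-1$.

A group sees a given block with probability at most $1/w$, so (2) holds. Group $0$ sees no block and measures the noise floor.

> **Algorithm 2: Blind sampling control**
>
> 1. Take one new measurement in each group.
> 2. If $M<\ln^2R$, return to step 1. If $M>R/3$, stop and declare failure.
> 3. Run Algorithm 1 on all measurements taken so far.
> 4. If $\hat v_g\le(1+4\eta)\hat v_0$ for every $g$, stop and return $S$ and $\hat{\mathbf x}$. Otherwise return to step 1.

The scheme depends only on $R$ and $d$.

**Theorem 3.** Fix $c\in(0,1)$. Suppose that
$$\ln^2R\le k\le R^{1-c},\qquad a_1\ge c\sigma^2/k,\qquad d\le(\ln R)^{1-c}.$$
Uniformly over such instances, with probability $1-o(1)$, Algorithm 2 stops after at most $M^*+o(kL)$ measurements, and
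$$|S\triangle\Omega|=o(k),\qquad\|\hat{\mathbf x}-\mathbf x\|^2=o(\sigma^2).$$
On this event, its running time is polynomial in $N$ and $\ln(2+\mathrm{SNR})$.

*Proof:* See Appendix D.

For detection alone, the block length can be arbitrary.

**Corollary 2.** Keep the assumptions of Theorem 3 except the bound on $d$. If $d>r=\lceil\sqrt{\ln R}\rceil$, apply Algorithm 2 to the blocks $\mathbf Q_i\mathbf x[i]$, where the $r\times d$ matrices $\mathbf Q_i$ have independent $\mathcal N(0,1/r)$ entries. This scheme obeys (2). With probability $1-o(1)$, it stops after at most $M^*+o(kL)$ measurements with $|S\triangle\Omega|=o(k)$.

*Proof:* See Appendix D.

### B. Optimality

Call the energies *regular* if, for every $\varepsilon>0$, there is a $\theta>0$ such that $a_{\lceil\theta k\rceil}\le(1+\varepsilon)a_1$ for all large $R$. Equal energies are regular. So are energies proportional to the quantiles of a fixed law whose support is bounded away from zero.

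**Theorem 4.** Let $k,R/k\to\infty$, let $d$ be arbitrary, and let the energies be regular. Consider a sampling-controlled scheme obeying (2), which may depend on $k$, $\sigma$ and $a_1,\dots,a_k$. Suppose that, uniformly over signals with these energies, it stops within $M_0$ measurements and achieves $|S\triangle\Omega|=o(k)$ with probability $1-o(1)$. Then $M_0\ge(1-o(1))M^*$.

*Proof:* See Appendix E.

*Remark 3:* At bounded SNR, under the assumptions of both theorems, $M^*$ is of order $kL$. Not knowing the parameters and requiring polynomial time then cost only a factor $1+o(1)$ together. The criterion is that the detected fraction tends to one, as in the detection probability evaluated in [1]. Exact support recovery is not claimed.

## V. Evaluation of the Theoretical Results

Corollary 1 gives the following limits.

| Squared $\ell_2/\ell_2$ factor $C$ | 1.1 | 1.5 | $e-1$ | 2 | 4 | 10 |
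|---|---|---|---|---|---|---|
| Optimal $M/(kL)$ | 10.66 | 2.62 | 2 | 1.59 | 0.86 | 0.55 |

For comparison, with $d=1$ and a Gaussian matrix, the worst-case noise amplification of the Lasso is unbounded below the $\ell_1$ phase transition [9]. For very sparse signals this transition lies near $M=2kL$. At that point, the optimal amplification is $e-2\approx0.72$.

For equal energies, $M^*/(kL)$ equals $2.89$, $0.83$ and $0.43$ at SNRs of $0$, $10$ and $20$ dB. All of these numbers are limits of the formulas, not simulation results. The parameters in (3) were chosen to simplify the proofs and are not tuned for practical sizes.

## VI. Conclusion

For very sparse spectra with short blocks, the best squared $\ell_2/\ell_2$ factor of non-adaptive sensing is $(e^\kappa-1)/\kappa$, and a greedy decoder attains it. Under the assumptions of Section IV, the same decoder with a blind stopping rule attains the signal-dependent limit (6). The optimal estimation error for block lengths of order $L$ or larger is not determined here, and neither are the second-order terms.

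## Appendix A: Proof of Lemma 1

Implied constants in this appendix are absolute. From (3) and $G\le1/\eta$,
$$\eta^4M\le f\Lambda\le2\eta^4M,\qquad 2KG^2d\le4\eta^{14}M.\tag{7}$$

Let $\mathcal H$ consist of the $2K$ blocks of largest $\|\mathbf z[i]\|$ in each cell, or of the whole cell if it is smaller. Define
$$\mathcal S=\{S:|S|\le K,\ |S\setminus\mathcal H|\le f\}.$$
Let $S\in\mathcal S$ and $i\notin\mathcal H$. At least $K$ blocks in the cell of $i$ lie outside $S$ and are at least as strong as $i$. Hence $v_g\ge K\|\mathbf z[i]\|^2$ for $g\in\mathcal G_i$, and
$$\gamma_i\le M/K\le\eta^4\Lambda\qquad(i\notin\mathcal H).\tag{8}$$

Since $\eta^{20}\ge1/\Lambda$, we have $\ln(eR/f)\le\Lambda+O(\ln\Lambda)$. Therefore
$$t:=\ln|\mathcal S|+\eta^2f\Lambda\le 2KG+f\ln(eR/f)+\eta^2f\Lambda\le(1+O(\eta^2))f\Lambda.$$

If $v_g=0$ for some $S\in\mathcal S$, then $\sigma=0$ and $G=1$. On reaching such a set, the algorithm almost surely halts with $\hat{\mathbf x}=\mathbf x$. The estimates below concern the other sets.

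*Step 1: Uniform estimates.* For $i\notin S$, define
$$\boldsymbol\xi_i=\Big(\frac{\mathbf A_g[i]^T\mathbf r_g}{\|\mathbf r_g\|}-\frac{\|\mathbf r_g\|}{v_g}\mathbf z[i]\Big)_{g\in\mathcal G_i}.$$
We claim that, outside an event of probability $6G|\mathcal S|e^{-t}\le6Ge^{-\eta^6M}$, the following hold for all $S\in\mathcal S$, $g$ and $i$:
$$\hat v_g=(1+O(\eta^{3/2}))v_g,\qquad\|\mathbf A_g[i]\|^2\le(1+O(\eta^{3/2}))m,\tag{9}$$
$$\sum_g\frac m{v_g}\sum_{i\in S\cap W_g}\|\hat{\mathbf z}_g[i]-\mathbf z[i]\|^2\le(2+O(\eta^{3/2}))f\Lambda,\tag{10}$$
$$\sum_{i\in\mathcal H\setminus S}\|\boldsymbol\xi_i\|^2\le3f\Lambda.\tag{11}$$

Fix $S$. Let $\mathbf e_g$ be $\mathbf y_g$ minus the true contribution of the blocks in $S$. It is $\mathcal N(0,v_g\mathbf I)$ and independent of the selected columns. Thus $\|\mathbf r_g\|^2/v_g\sim\chi^2_{m-D_g}$, where $D_g=d|S\cap W_g|$. Since $t/m=O(\eta^3)$, F1 and (7) give (9). For the matrix norms, the union over blocks is covered by $|\mathcal S|\ge R$.

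By F2, the left side of (10) is distributed as $\sum_gm\chi^2_{D_g}/\chi^2_{m-D_g+1}$, with all variables independent. Applying F1 to each denominator and to the sum of the numerators gives (10).

For (11), condition on the selected columns and on all $\mathbf e_g$. Let $U=W_g\setminus S$. The rows of $\mathbf A_{g,U}$ are then independent Gaussian vectors with covariance $\mathbf I-\mathbf z_U\mathbf z_U^T/v_g$, and the matrix has mean $\mathbf e_g\mathbf z_U^T/v_g$. Also $\mathbf e_g^T\mathbf r_g=\|\mathbf r_g\|^2$.

It follows that $(\boldsymbol\xi_i)_{i\in\mathcal H\setminus S}$ is centered Gaussian, with covariance at most $\mathbf I$ and dimension at most $2KG^2d$. Now F1 gives (11), and a union bound proves the claim.

*Step 2: The algorithm stays in $\mathcal S$.* Suppose that $S\in\mathcal S$ and $|S\setminus\mathcal H|=f$. By (8)–(10) and the triangle inequality,
$$\sum_{i\in S\setminus\mathcal H}\beta_i\le(1+O(\eta^{3/2}))\big(\sqrt{2f\Lambda}+\eta^2\sqrt{f\Lambda}\big)^2<(2+2\eta)f\Lambda.$$
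So the next step is a deletion. Insertions thus occur only when $|S\setminus\mathcal H|<f$ and $|S|<K$.

*Step 3: The algorithm halts.* Put
$$\Phi(S)=\sum_gm\ln\|\mathbf r_g\|^2+(2+3\eta)\Lambda|S|.$$
For $g\in\mathcal G_i$, inserting $i$ lowers $\|\mathbf r_g\|^2$ by at least $\|\mathbf A_g[i]^T\mathbf r_g\|^2/\|\mathbf A_g[i]\|^2$. Deleting $i$ raises it by at most $\|\mathbf A_g[i]\hat{\mathbf z}_g[i]\|^2$.

By (9), the sum in $\Phi$ falls by at least $(1-O(\eta^{3/2}))\alpha_i$ in the first case. It rises by at most $(1+O(\eta^{3/2}))\beta_i$ in the second. Every step therefore lowers $\Phi$ by at least $\eta\Lambda/2$.

If $\sigma>0$, the total decrease is $O(M\ln(2+\|\mathbf z\|^2/\sigma^2))$. If $G=1$, the strongest block $j$ outside $S$ is one of the $K+1$ strongest blocks, and $v_g$ is within a factor $R$ of $\sigma^2+\|\mathbf z[j]\|^2$. So $\Phi$ takes its values in $K+1$ intervals of length $O(M\ln R+K\Lambda)$. Both bounds on the number of steps follow.

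*Step 4: The final set.* Part (a) follows from (7), (9) and (10).

At the final set, every $i\in S$ has $\beta_i\ge2\Lambda$. If also $\gamma_i\le\Lambda/2$, then $i$ contributes at least
$$\big(\sqrt{2(1-\eta)\Lambda}-\sqrt{\Lambda/2}\big)^2\ge\Lambda/3$$
to the left side of (10), which is at most $3f\Lambda$. This proves (b).

If $|S|<K$, every $i\notin S$ has $\alpha_i<(2+4\eta)\Lambda$. By (8), $\mathcal E\subseteq\mathcal H$. For $i\in\mathcal E$,
$$\|\boldsymbol\xi_i\|\ge(1-O(\eta^{3/2}))\sqrt{\gamma_i}-\sqrt{\alpha_i}\ge\tfrac\eta3\sqrt{\gamma_i}.$$
By (11) and (7), $\sum_{i\in\mathcal E}\gamma_i\le27f\Lambda/\eta^2\le54\eta^2M$. Since $\gamma_i\ge m\|\mathbf z[i]\|^2/v_g$ for $i\in W_g$, part (c) follows. ∎

## Appendix B: Proof of Theorem 1

Here $\Lambda\sim L$, $\eta\to0$, $1/\eta=O(k^{1/20})$ and $\psi_\eta\to\psi$. Implied constants may depend on $\kappa$. Write $b_i=\|\mathbf x[i]\|^2$ and $T=T_k(\mathbf x)$. The gains lie between
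$$p_-=p(\eta)\ge\kappa\eta/\psi_\eta\qquad\text{and}\qquad p_+=p(1)=\kappa(1+\psi)/\psi_\eta.$$

*Step 1: A property of the gains.* For $u\ge0$, let
$$Q(u)=\sum_ib_i(\psi_\eta^{-1}+p_i)\,\mathbf 1\{b_ip_i\le u\}.$$
We show that, with probability $1-o(1)$,
$$Q(u)\le(1+O(\eta))\,\frac{ku+p_+T}{\kappa}\qquad\text{for all }u\ge0.\tag{12}$$

The profile (5) satisfies
$$\int_0^t\big(\psi_\eta^{-1}+p(\theta)\big)\,d\theta=\frac{p(t)}\kappa.$$
Apply this with the largest $t\in[0,1]$ such that $b_ip(t)\le u$. The $i$th term of $Q(u)$ then has mean at most $\min\{u,b_ip_+\}/(\kappa(1-\eta))$. Hence
$$\mathbb EQ(u)\le\mu(u):=\frac{ku+p_+T}{\kappa(1-\eta)}.$$
The terms are independent and lie in $[0,u(1+1/(\kappa\eta))]$. For a fixed $u$, Chernoff's inequality gives $\mathrm P(Q(u)>(1+\eta)\mu(u))\le e^{-c_1\eta^3k}$, where $c_1>0$ depends only on $\kappa$.

Put $u_0=\eta T/k$. The jumps of $Q$ above $u_0$ lie in the intervals $[p_-b_i,p_+b_i]$ with $p_+b_i>u_0$. There are $O(k/\eta)$ such intervals. Cover each by a geometric grid of ratio $1+\eta$, and add the point $u_0$. This gives $O(k/\eta^3)$ deterministic points.

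With probability $1-o(1)$, $Q\le(1+\eta)\mu$ at all these points. Since $Q$ is nondecreasing and constant between jumps, (12) follows for $u\ge u_0$. For $u<u_0$, it follows from $Q(u)\le Q(u_0)$.

*Step 2: The error.* Condition on gains satisfying (12), and apply Lemma 1. Assume that $\hat{\mathbf x}\ne\mathbf x$, and write $v$ for the single interference level. Let $\Delta=\sum_{i\notin S}b_i$. Lemma 1(a) and the bounds on the gains give
$$\|\hat{\mathbf x}-\mathbf x\|^2\le\Delta+O(\eta)v,\qquad p_-\Delta\le v\le\sigma^2+p_+\Delta.\tag{13}$$

Suppose first that $|S|=K$. By Lemma 1(b), at least $K-9f-k\ge K/2$ blocks lie outside the $k$ largest blocks of $\mathbf x$ and have $p_ib_i>\Lambda v/(2M)$. Thus $p_+T\ge v/(4\eta^4)$. By (13), the error is $O(\eta^3)T$, which suffices.

Suppose now that $|S|<K$. Put $u=(2+6\eta)\Lambda v/M$, so that $ku/\kappa=(1+o(1))v$. Every block outside $S\cup\mathcal E$ has $b_ip_i\le u$. By Lemma 1(c) and (12),
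$$\frac\Delta{\psi_\eta}+v-\sigma^2=\sum_{i\notin S}b_i(\psi_\eta^{-1}+p_i)\le Q(u)+O(\eta)v\le(1+o(1))\Big(v+\frac{1+\psi}{\psi_\eta}T\Big).$$
The leading terms in $v$ cancel, leaving
$$\Delta\le(1+o(1))\big[\psi\sigma^2+(1+\psi)T\big]+o(v).$$
By (13), $o(v)\le o(\sigma^2)+o(\Delta)$, and the theorem follows. None of the $o(1)$ terms depends on $\mathbf x$ or $\sigma$. ∎

## Appendix C: Proof of Theorem 2

*Part (a).* We may assume that $\sigma=1$ and $C_1>0$. Fix $\vartheta\in(0,1/2)$ and an integer $J$. Put
$$s_j=\frac{(1-\vartheta)^2}{C_1}\Big(1-\frac j{J+1}\Big),\qquad j=1,\dots,J+1.$$
Let $\mathbf X$ be supported on a uniformly random set of $k$ coordinates, with independent uniform values $\pm1/\sqrt k$ there. It has at most $k$ nonzero blocks, and $\mathbb E\mathbf X\mathbf X^T=\mathbf I/N$.

*Step 1: From estimates to lists.* For $j\le J$, apply the scheme to $\mathbf X/\sqrt{s_j}$. The observation is equivalent to $\mathbf D\mathbf X+\sqrt{s_j}\,\mathbf n$. As a function of this vector, let $\mathcal L_j$ list the coordinates at which $\sqrt{s_j}\,\hat{\mathbf x}$ has modulus at least $\vartheta/\sqrt k$. Replace the list by $\emptyset$ if its size exceeds $K_0=k+k/\vartheta^2$.

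On success, $\|\sqrt{s_j}\,\hat{\mathbf x}-\mathbf X\|^2\le C_1s_j\le1$. In that case the list is not replaced, and it omits at most $kC_1s_j/(1-\vartheta)^2$ support coordinates. So it contains at least $kj/(J+1)$ of them.

By (2) and Markov's inequality, $\|\mathbf D\|_F^2\le(1+\vartheta)MN$ with probability at least $\vartheta/(1+\vartheta)$. We can therefore fix $\mathbf D$ and the decoder's randomness so that this bound holds and all $J$ failure probabilities, over $\mathbf X$ and $\mathbf n$, are $o(1)$.

Call $\mathbf X$ *good* if its conditional success probability is at least $1/2$ for every $j$. Then $\mathbf X$ is good with probability $1-o(1)$. For good $\mathbf X$, the pigeonhole principle gives a subset $U_j$ of its support such that
$$|U_j|\ge\frac{kj}{J+1},\qquad \mathrm P_{\mathbf n}(U_j\subseteq\mathcal L_j)\ge2^{-k-1}.\tag{14}$$
For other $\mathbf X$, set $U_j=\emptyset$. The second inequality in (14) then still holds.

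Each $U_j$ is a function of $\mathbf X$, and $\mathrm P(U_j=u)\le(k/N)^{|u|}$ for every set $u$. Hence
$$H(U_j)\ge L\,\mathbb E|U_j|\ge(1-o(1))\frac{j}{J+1}kL.\tag{15}$$

*Step 2: Slightly less noise nearly determines $U_j$.* Put $t_j=(1-\vartheta)s_j$ and $\mathbf Y_j=\mathbf D\mathbf X+\sqrt{t_j}\,\mathbf n$. Define
$$q(u|\mathbf y)=2^{-K_0}\,\mathrm P_{\mathbf n'}\big(u\subseteq\mathcal L_j(\mathbf y+\sqrt{\vartheta s_j}\,\mathbf n')\big).$$
A list has at most $2^{K_0}$ subsets, so $\sum_uq(u|\mathbf y)\le1$. Apply F3 conditionally on $\mathbf X$ and use (14):
$$H(U_j|\mathbf Y_j)\le-\mathbb E\ln q(U_j|\mathbf Y_j)\le B:=\Big(K_0+\frac{k+1}\vartheta\Big)\ln2.\tag{16}$$
Since $M/k\to\infty$, we have $B=o(M)$.

*Step 3: The broadcast bound.* Let $V_j=(U_1,\dots,U_j)$, with $V_0$ constant, and put $\rho_j=2(H(V_j)-jB)/M$. By (15) and (16),
$$\rho_j\ge\frac{\kappa j}{J+1}-o(1),\qquad I(U_j;\mathbf Y_j|V_{j-1})\ge\frac M2(\rho_j-\rho_{j-1}).$$
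Put $P_0=1+\vartheta$ and $P_j=\mathsf N(\mathbf Y_j|V_j)-t_j\ge0$ for $1\le j\le J$. Then
$$P_{j-1}+t_j\ge\mathsf N(\mathbf Y_j|V_{j-1})\ge e^{\rho_j-\rho_{j-1}}(P_j+t_j).$$
For $j=1$, the first inequality is the Gaussian maximum-entropy bound, since $\mathbb E\|\mathbf D\mathbf X\|^2\le(1+\vartheta)M$. For $j\ge2$, it is F4. The second inequality restates the bound on the mutual information.

Multiply by $e^{\rho_{j-1}}$, sum over $j$, and sum by parts using $t_{J+1}=0$:
$$1+\vartheta\ge\sum_{j=1}^J(t_j-t_{j+1})(e^{\rho_j}-1)\ge\frac{(1-\vartheta)^3}{C_1(J+1)}\sum_{j=1}^J\big(e^{\kappa j/(J+1)}-1\big)-o(1).$$
Let $R\to\infty$, then $J\to\infty$ and $\vartheta\to0$. This gives $C_1\ge\psi(\kappa)$.

*Part (b).* Enlarge the row space to dimension $M$ if necessary, and change its basis. We may then assume that $\mathbf D\mathbf D^T=N\mathbf I_M$, so (2) holds.

Let $\mathbf x^0$ have at most $k$ nonzero blocks. Apply the scheme to $\mathbf x=\mathbf x^0+\mathbf g$, where $\mathbf g\sim\mathcal N(0,\mathbf I/N)$. The observation $\mathbf D\mathbf x^0+\mathbf D\mathbf g$ follows model (1) for $\mathbf x^0$ with $\sigma=1$. Also $T_k(\mathbf x)\le\|\mathbf g\|^2$, which tends to $1$ in probability.

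Split $\mathbf g=\mathbf g_\parallel+\mathbf g_\perp$ along the row space of $\mathbf D$ and its orthogonal complement. Since $M/N\to0$, we have $\|\mathbf g_\parallel\|\to0$ and $\|\mathbf g_\perp\|\to1$ in probability.

Given $\mathbf D$, the vector $\mathbf e=\hat{\mathbf x}-\mathbf x^0-\mathbf g_\parallel$ is independent of $\mathbf g_\perp$. So, with probability $1-o(1)$ uniformly in $\mathbf x^0$,
$$C_2+o(1)\ge\|\mathbf e-\mathbf g_\perp\|^2\ge\|\mathbf e\|^2-2N^{-1/4}\|\mathbf e\|+1-o(1).$$
The hypothesis of part (a) therefore holds for every $C_1>\max\{C_2-1,0\}$. Hence $C_2\ge1+\psi(\kappa)$. ∎

## Appendix D: Lemma 2 and Proofs of Theorem 3 and Corollary 2

Set $a_0=E_0=0$, and define
$$F(E)=\ln\Big(1+\frac{E}{\sigma^2+E/w}\Big).$$

**Lemma 2.** Let $(l_s)_{s\in\mathbb Z}$ be a finitely supported sequence in $\{0,\dots,k\}$, with maximum $l$. Put
$$\tilde v_g=\sigma^2+\frac1w\sum_{s=g-w+1}^gE_{l_s},\qquad\tilde\varphi_s=\frac1w\sum_{g=s}^{s+w-1}\frac1{\tilde v_g}.$$
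If $a_{l_s}\tilde\varphi_s\le\lambda$ for all $s$, then $F(E_l)\le\lambda l$.

*Proof:* Replace $l_s$ by $\bar l_s=\max_{s'\le s}l_{s'}$. This preserves the inequalities $a_{l_s}\tilde\varphi_s\le\lambda$. Indeed, let $\bar l_s=l_{s-t}$ with $t\ge0$. Then $\bar l_j\ge l_{j-t}$ for all $j$, so the new $\tilde\varphi_s$ is at most the old $\tilde\varphi_{s-t}$.

We may thus assume that $l_s$ increases from $0$ to $l$. Since $E_{l_s}-E_{l_{s-1}}\le a_{l_s}(l_s-l_{s-1})$,
$$\lambda l\ge\sum_s\tilde\varphi_s(E_{l_s}-E_{l_{s-1}})=\sum_g\frac{\tilde v_g-\tilde v_{g-1}}{\tilde v_g}.$$
The sequence $\tilde v_g$ rises from $\sigma^2$ to $\sigma^2+E_l$ in steps of at most $E_l/w$. The last sum is therefore at least
$$\int_{\sigma^2}^{\sigma^2+E_l}\frac{dv}{v+E_l/w}=F(E_l).\qquad∎$$

*Proof of Theorem 3:* Fix $\varepsilon\in(0,1)$. Let $M_1$ be the least multiple of $G$ that is at least $M^*+\varepsilon kL$. Since $E_l\ge cl\sigma^2/k$, we have $M^*\le2kL/\ln(1+c)$. So $M_1$ is of order $kL$.

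For $\ln^2R\le M\le M_1$, we have $\Lambda\ge(1-o(1))L$ and $\eta=O((\ln R)^{-c/20})$. In particular, $\eta G\to0$. Also $\eta^6M\ge M^{0.7}$. By a union bound, Lemma 1 applies to all these runs simultaneously with probability $1-o(1)$.

Label the occupied blocks in order of increasing energy. By Hoeffding's inequality, with probability at least $1-w^2ke^{-2k^{1/3}}=1-o(1)$,
$$\sum_{j\le l}a_j\mathbf 1\{j\text{ is in cell }s\}\le E_l/w^2+k^{2/3}a_l\qquad\text{for all }l,s.\tag{17}$$
Assume that both events hold.

*Step 1: Any stop at $M\le M_1$ is correct.* By Lemma 1(a) and $v_0=\sigma^2$, passing the test implies $v_g\le(1+7\eta)\sigma^2$ for all $g$. Each block has gain $w$ and appears in $w$ groups. Hence
$$\sum_{i\notin S}\|\mathbf x[i]\|^2=w^{-2}\sum_g(v_g-\sigma^2)\le14\eta\sigma^2.$$
So at most $14\eta k/c=o(k)$ occupied blocks are missed. By Lemma 1(b), at most $9f=o(k)$ empty blocks are selected. By Lemma 1(a), the squared error on $S$ is $O(G\eta^2\sigma^2)=o(\sigma^2)$.

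*Step 2: The test passes at $M=M_1$.* Here $|S|\le k+9f<K$, so Lemma 1(c) applies. Put
$$\varphi_s=\frac1w\sum_{g=s}^{s+w-1}\frac1{v_g},\qquad\lambda=\frac{(2+6\eta)\Lambda}{w^2m}=(1+o(1))\frac{2L}{M_1}=O(1/k).$$
A block of energy $a$ in cell $s$ has $\gamma_i=w^2ma\varphi_s$.

Let $l_s=|\{1\le j\le k:a_j\varphi_s<\lambda\}|$ for $1\le s\le w^2$, and let $l_s=0$ otherwise. Every occupied block of cell $s$ outside $S\cup\mathcal E$ has label at most $l_s$. Define $\tilde v_g$ as in Lemma 2. By (17) and Lemma 1(c),
$$v_g\le\tilde v_g+wk^{2/3}\sum_{s=g-w+1}^ga_{l_s}+54\eta^2Gv_g.$$
Each nonzero $a_{l_s}$ in this sum is at most $\lambda/\varphi_s\le\lambda wv_g$. Since $1/\eta=O(k^{1/20})$,
$$(1-\delta)v_g\le\tilde v_g,\qquad\delta=O(w^3k^{-1/3}+\eta^2G)=o(\eta).\tag{18}$$
Lemma 2 thus applies with $\lambda/(1-\delta)$. For $l=\max_sl_s$, it gives
$$M_1F(E_l)\le(2+o(1))\,lL.\tag{19}$$

Suppose that $l\ge1$. There are two cases.

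- If $E_l\le\sqrt w\,\sigma^2$, then $F(E_l)\ge(1-o(1))\ln(1+E_l/\sigma^2)$. So (19) gives $M_1\le(1+o(1))M^*$.
- If $E_l>\sqrt w\,\sigma^2$, then $F(E_l)\ge\ln(1+\sqrt w/2)\to\infty$. So (19) gives $M_1=o(kL)$.

Both conclusions contradict the choice of $M_1$. Hence $l=0$, and (18) gives $v_g\le(1+o(\eta))\sigma^2$. By Lemma 1(a), the test passes.

Since $\varepsilon$ is arbitrary, the bound on the number of measurements follows. The running time follows from Lemma 1. ∎

*Proof of Corollary 2:* We may assume that $c\le1/3$, so that $r\le(\ln R)^{1-c}$. The case $d\le r$ is Theorem 3, so let $d>r$. A standard Gaussian row multiplied by $\mathbf Q_i$ has expected squared norm $d$. Hence (2) holds.

Each block energy is multiplied by an independent $\chi_r^2/r$. By F1, this factor is below $1-r^{-1/4}$ with probability at most $e^{-\sqrt r/4}$. By Markov's inequality, with probability $1-o(1)$ this happens for only $b\le k/\ln^2R$ occupied blocks.

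Repeat the preceding proof for the new energies $a_j'$ and their partial sums $E'_l$, keeping the original $M_1$. Step 1 still gives $o(k)$ errors, since $b=o(k)$. In Step 2, (18) holds, and (19) holds with $E_l'$ in place of $E_l$.

Suppose that $l\ge k/\ln R$. Then $l-b\sim l$ and $E'_l\ge(1-o(1))E_{l-b}$. The function $F$ is increasing and concave with $F(0)=0$. So (19) holds for the original energies at index $l-b$, which gives the same contradiction.

Hence $l<k/\ln R$. Since $\tilde\varphi_s\ge1/(\sigma^2+E_l')$, we have
$$E_l'\le la_l'\le\frac{l\lambda}{1-\delta}(\sigma^2+E_l').$$
Thus $E_l'=O(\sigma^2/\ln R)=o(\eta\sigma^2)$. By (18) and Lemma 1(a), the test passes. ∎

## Appendix E: Proof of Theorem 4

Give the decoder the first $M_0$ measurements, and count a later stop as a failure. Place the $k$ blocks at uniformly random distinct positions, with independent uniformly random directions.

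Fix $\varepsilon>0$, take $\theta$ from the definition of regularity, and put $l_0=\lceil\theta k\rceil$. For $l\ge l_0$, reveal the $k-l$ strongest blocks. Let $\Omega_l$ be the set of positions of the others. All entropies below are conditioned on the revealed blocks, on $\mathbf D$ and on the decoder's randomness.

First, $H(\Omega_l)\ge l\ln((R-k)/k)=(1-o(1))lL$.

Second, on success $\Omega_l$ consists of a subset of $S$, where $|S|\le2k$, and of $o(k)$ further positions. Given $S$, there are $e^{o(kL)}$ such sets. Fano's inequality gives $H(\Omega_l|\mathbf y)=o(kL)$.

Third, by (2), the unrevealed blocks contribute a mean square of at most $E_lR/(R-k)$ to each measurement. The Gaussian maximum-entropy bound and Jensen's inequality now give, uniformly in $l\ge l_0$,
$$(1-o(1))\,lL\le I(\Omega_l;\mathbf y)\le(1+o(1))\frac{M_0}2\ln(1+E_l/\sigma^2).$$

It remains to bound the terms of (6) with $l<l_0$. The function $t/\ln(1+t)$ is increasing, and $E_{l_0}\le(1+\varepsilon)l_0a_1$. Therefore
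$$\frac l{\ln(1+E_l/\sigma^2)}\le\frac{l_0}{\ln(1+l_0a_1/\sigma^2)}\le\frac{(1+\varepsilon)\,l_0}{\ln(1+E_{l_0}/\sigma^2)}.$$
Hence $M_0\ge(1-o(1))M^*/(1+\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎

## References

[1] L. Lu, W. Xu, Y. Wang, and Z. Tian, "Compressive spectrum sensing using sampling-controlled block orthogonal matching pursuit," arXiv:2211.07095, 2022.

[2] Y. C. Eldar, P. Kuppinger, and H. Bölcskei, "Block-sparse signals: Uncertainty relations and efficient recovery," *IEEE Trans. Signal Process.*, 2010.

[3] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

[4] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, 2012.

[5] J. Wen, R. Zhang, and W. Yu, "Signal-dependent performance analysis of orthogonal matching pursuit for exact sparse recovery," *IEEE Trans. Signal Process.*, 2020.

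[6] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, "Approximate sparse recovery: Optimizing time and measurements," *SIAM J. Comput.*, 2012.

[7] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," in *Proc. FOCS*, 2011.

[8] E. J. Candès and M. A. Davenport, "How well can we estimate a sparse vector?" *Appl. Comput. Harmon. Anal.*, 2013.

[9] D. L. Donoho, A. Maleki, and A. Montanari, "The noise-sensitivity phase transition in compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[10] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

[11] Y. Jin, Y.-H. Kim, and B. D. Rao, "Limits on support recovery of sparse signals via multiple-access communication techniques," *IEEE Trans. Inf. Theory*, 2011.

[12] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

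[13] G. Reeves, J. Xu, and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[14] A. Joseph and A. R. Barron, "Fast sparse superposition codes have near exponential error probability for R < C," *IEEE Trans. Inf. Theory*, 2014.

[15] A. K. Fletcher, S. Rangan, and V. K. Goyal, "Ranked sparse signal support detection," *IEEE Trans. Signal Process.*, 2012.

[16] F. Krzakala, M. Mézard, F. Sausset, Y. Sun, and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[17] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[18] C. Rush, K. Hsieh, and R. Venkataramanan, "Capacity-achieving spatially coupled sparse superposition codes with AMP decoding," *IEEE Trans. Inf. Theory*, 2021.

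[19] D. M. Malioutov, S. R. Sanghavi, and A. S. Willsky, "Sequential compressed sensing," *IEEE J. Sel. Topics Signal Process.*, 2010.

[20] T. Zhang, "Adaptive forward-backward greedy algorithm for learning sparse representations," *IEEE Trans. Inf. Theory*, 2011.

[21] S. Shamai and A. Steiner, "A broadcast approach for a single-user slowly fading MIMO channel," *IEEE Trans. Inf. Theory*, 2003.

[22] P. P. Bergmans, "A simple converse for broadcast channels with additive white Gaussian noise," *IEEE Trans. Inf. Theory*, 1974.

[23] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," *Math. Stat. Learn.*, 2019.

[24] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, 2014.

[25] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.

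[26] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[27] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

[28] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.
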